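# Generalized Planning: Lower Bounds for LTL Trajectory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of planning problems can be solved by solving its observation projection under a trajectory constraint that all the problems satisfy. Bonet, De Giacomo, Geffner and Rubin give a completeness theorem for arbitrary constraints and a synthesis algorithm for LTL constraints. We measure the gap between the two. For classes whose observation trajectories are given by a Büchi automaton, deciding whether some LTL constraint suffices is EXPTIME-complete. Hardness holds for deterministic automata, where solving the projection under the exact constraint takes polynomial time. Some classes with $n$-state deterministic automata have sufficient LTL constraints, but only of depth $2^{\Omega(\sqrt{n\log n})}$. The resulting policies need as many memory states, although fewer than $n$ are enough to solve the class. For classes given by a finite control and one counter whose zero test is not always observed, it is undecidable whether an LTL constraint suffices.

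## 1 Introduction

A general policy solves many planning problems at once. Bonet et al. [2017] compute such policies in three steps. They project the problems onto their observations, restore the lost global structure with a trajectory constraint, and solve the constrained projection. Their completeness theorem takes the set of all observation trajectories as the constraint, whereas their algorithm takes a formula of linear temporal logic (LTL).

We ask how far completeness extends to LTL. This differs from asking whether LTL can describe the class, because a constraint may be much weaker than an exact description. Also, a constraint can mention actions, so an agent that has a choice can use it to record facts that LTL could not otherwise track.

We prove three lower bounds, all for classes that a small controller solves. Deciding whether an LTL constraint suffices is EXPTIME-hard for classes given by deterministic automata. When one suffices, it may have to be superpolynomially large. With one partly hidden counter, the question is undecidable. We then show that the first bound is tight, even for non-deterministic Büchi automata.

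Section 2 fixes the framework and Section 3 proves the lower bounds. Section 4 proves the upper bound through a finite game. Earlier work is discussed in Section 5.

## 2 Framework

### 2.1 Model

We follow Bonet et al. [2017]. A *problem* has states, initial states, a non-deterministic successor function $F(a,s)$, and an observation function. The problems of a *class* $\mathcal P$ share finite sets $\Omega$ of observations and $Act$ of actions. The observation determines whether a state is a goal and which actions are applicable.

The *observation projection* $P^o$ has $\Omega$ as its states. Its initial states and transitions are the images of those of the problems. We write observation trajectories as words over $\Sigma=\Omega\times Act$.

A *policy* is a partial map from observation sequences to applicable actions. It has $c$ *memory states* if a Mealy machine with $c$ states computes it. A *constraint* is a set $C$ of infinite words. A policy *solves* $P^o/C$ if every maximal trajectory that it generates in $P^o$, and that is finite or belongs to $C$, reaches a goal.

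### 2.2 Sufficient Constraints

**Definition 1.** A constraint $C$ is *sound* for $\mathcal P$ if it contains every infinite observation trajectory of every problem in $\mathcal P$. It is *sufficient* if it is sound and $P^o/C$ has a solution. The class is *LTL-solvable* if some LTL formula defines a sufficient constraint.

If $C$ is sound, every solution of $P^o/C$ solves all of $\mathcal P$ [Bonet et al., 2017].

Let $L$ be the set of infinite goal-free observation trajectories of the problems in $\mathcal P$. The class is *regular* if a Büchi automaton accepts $L$. A regular class is given to an algorithm as $P^o$ together with such an automaton. If the automaton is deterministic, solving $P^o$ under the strongest sound constraint is a co-Büchi game and takes polynomial time.

**Example.** A counter $X$ starts at an unknown positive value, and only $X=0$ or $X>0$ is observed. The agent must decrease $X$ to zero and then name the parity of its initial value. Two memory states solve this class, but we will see that it is not LTL-solvable. It becomes LTL-solvable if the actions are duplicated. ∎

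It helps to drop preconditions and goals. A *strategy* is a total map $\Sigma^*\times\Omega\to Act$. Its *plays* are the infinite words that it produces against arbitrary observations. It *avoids* a set if no play belongs to that set.

Let $Err$ be the set of infinite words that follow a goal-free trajectory of $P^o$ up to an inapplicable action, and let $B=L\cup Err$.

**Lemma 2.** *$\mathcal P$ is LTL-solvable iff some strategy avoids an LTL-definable superset of $B$.*

*Proof.* Let $B(C)$ consist of $Err$ and the goal-free trajectories of $P^o$ that belong to $C$. Then $P^o/C$ has a solution iff some strategy avoids $B(C)$. Indeed, a solution can be extended arbitrarily to a strategy. A strategy gives a policy that is left undefined where the chosen action is inapplicable.

If $C$ is sound and LTL-definable, then $B(C)$ is LTL-definable and contains $B$. Conversely, let $B'\supseteq B$ be LTL-definable, and let $C$ consist of $B'$ and all words with a goal observation. Then $C$ is sound and LTL-definable, and $B(C)\subseteq B'$. ∎

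### 2.3 Properties of LTL

The *depth* of a formula is the nesting depth of its next and until operators. Reading observations and actions as alternating letters, as Bonet et al. do, changes depth by at most a constant factor.

A deterministic automaton, possibly partial, is *counter-free* if $qu^p=q$ with $p\ge1$ implies $qu=q$, for all states $q$ and words $u$. We use three standard facts [Diekert and Gastin, 2008; Wolper, 1983; Kučera and Strejček, 2005].

- **F1.** Counter-free automata accept star-free languages, and these are first-order definable. First-order logic and LTL define the same sets of infinite words.
- **F2.** For every formula $\Psi$ there are $N\ge1$ and a congruence $\equiv$ on $\Sigma^+$ such that $u^N\equiv u^{N+1}$ for all $u$, and $\Psi$ has the same value on $u_1u_2\cdots$ and $v_1v_2\cdots$ whenever $u_i\equiv v_i$ for all $i$.
- **F3.** A formula of depth $d$ has the same value on all the words $u\sigma^i\alpha$ with $i\ge d+1$, where $u$ is a finite word, $\sigma$ a letter and $\alpha$ an infinite word.

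## 3 Lower Bounds

### 3.1 Hiding an Index behind a Countdown

The three bounds come from one construction. The agent knows which of several problems it faces, but any LTL constraint obliges it to solve all of them together.

Let $R_0,\dots,R_{m-1}$, with $m\ge2$, form a class in which all actions are always applicable. To *fail* is to enter an absorbing non-goal state with observation $fail$.

The class $Count(R)$ has one problem $P_x$ for each $x\ge1$. It starts with $X=x$ and a hidden index $j=0$.

1. While $X>0$, the observation is $more$. The action $Dec$ decreases $X$ by one and increases $j$ modulo $m$.
2. When $X$ reaches zero, the observation is $zero$. The action $guess_i$ reaches the goal if $i=j$, and the action $go$ starts $R_j$.
3. Every other choice in these two phases fails. The new actions also fail inside $R_j$.

The policy that counts modulo $m$ and then guesses solves $Count(R)$ with $m$ memory states. Made total, it also solves the projection under the strongest sound constraint.

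**Lemma 3 (Countdown).**

*(a) If one policy reaches the goal in every $R_j$ within a fixed number $h$ of steps, then $Count(R)$ is LTL-solvable.*

*(b) Let $\Psi$ be a sound formula of depth $d$, let $\mu$ solve $P^o/\Psi$, and let $u=(more,Dec)^{d+1}(zero,go)$. Then $u\alpha\models\Psi$ for every infinite observation trajectory $\alpha$ of every $R_j$. Moreover, $\mu$ generates $u$, and its continuation after $u$ solves every $R_j$.*

*Proof.* (a) Let $\Psi$ say two things. Some observation differs from $more$. If the word begins with $(more,Dec)^+(zero,go)$, the next $h+1$ letters begin an observation trajectory of some $R_j$. There are finitely many words of length $h+1$, so this is an LTL formula, and it is sound. To solve $P^o/\Psi$, play $Dec$ until $zero$, then $go$, and then the given policy, made total.

(b) Since $\mu$ solves $P_{d+1}$, it generates $(more,Dec)^{d+1}$. Fix $j$, and choose $x\ge d+1$ congruent to $j$ modulo $m$. Let $\beta$ be any infinite observation trajectory from the $zero$ state with index $j$. By soundness, $(more,Dec)^x\beta\models\Psi$. By F3 the same holds for $(more,Dec)^{d+1}\beta$, which is also a trajectory of $P^o$.

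The continuation of $\mu$ must therefore reach the goal from the $zero$ state with every index. Each action other than $go$ fails for some index, and the claims follow. ∎

**Example (continued).** Take $m=2$ and let $R_0$ and $R_1$ always fail. This is the parity example, and by (b) it is not LTL-solvable. ∎

Call a problem *transparent* if its initial states have distinct observations, and so do the members of each set $F(a,s)$. If the $R_j$ are finite and transparent, then $Count(R)$ has a deterministic Büchi automaton of polynomial size. Its states are the sets of possible next states, with the value of a positive $X$ ignored. On $(\omega,a)$ it selects the member with observation $\omega$ and moves to that member's successor set under $a$. It rejects if there is no such member or the member is a goal. Its accepting states are those after the countdown.

### 3.2 Complexity and Size

**Theorem 4 (Complexity).** *LTL-solvability of regular classes is EXPTIME-hard. This holds even if the automaton is deterministic and the class is solved by a policy with no more memory states than the automaton has states.*

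*Proof.* Take an alternating Turing machine with binary branching that uses polynomial space and halts on all branches. Acceptance for such machines is EXPTIME-hard [Chandra et al., 1981]. Let $m\ge2$ bound the number of cells used on the given input.

A state of $R_j$ holds the control state, the head position, the content of cell $j$, and one bit. The bit is the observation. It is chosen non-deterministically at the start and after each step.

An action $(\gamma,e)$ claims that the scanned symbol is $\gamma$ and offers a choice $e\in\{0,1\}$. It fails if the head is on cell $j$ and the claim is false. Otherwise $R_j$ performs the transition for $\gamma$, using $e$ at existential states and the observed bit at universal ones. Acceptance reaches the goal. Rejection or leaving the tape fails. These problems are transparent and have polynomial size.

If the machine accepts, a truthful policy solves all the $R_j$ in bounded time. Conversely, let one policy solve all of them. While its claims are true, the $R_j$ agree on the control state and the head position. A first false claim would therefore fail in the problem that holds the scanned cell. So all claims are true and every branch accepts. By Lemma 3, $Count(R)$ is LTL-solvable iff the machine accepts. ∎

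**Theorem 5 (Size).** *For all large $n$ there is an LTL-solvable class, given by a deterministic Büchi automaton with at most $n$ states, such that:*

1. *a policy with fewer than $n$ memory states solves the class;*
2. *every sufficient LTL formula $\Psi$ has depth $2^{\Omega(\sqrt{n\log n})}$; and*
3. *for every such $\Psi$, every solution of $P^o/\Psi$ needs $2^{\Omega(\sqrt{n\log n})}$ memory states.*

*Proof.* Let $p_0,\dots,p_{m-1}$ be the first $m$ primes, and let $\Pi\ge m!$ be their product. The problem $R_j$ shows the observation $tick$ and stores the number $i$ of ticks seen, modulo $2p_j$. Initially $i=1$.

- At $tick$, the action $exit$ reaches the goal if $p_j$ divides $i$.
- At $tick$, the action $wait$ leads either to another tick or to the observation $stop$.
- At $stop$, naming the parity of $i$ reaches the goal.

All other choices fail. The automaton of $Count(R)$ has $O(\sum_jp_j)=O(m^2\log m)$ states. We can thus take $m=\Theta(\sqrt{n/\log n})$, which gives item 1 and $\Pi=2^{\Omega(\sqrt{n\log n})}$.

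One policy solves all the $R_j$ in bounded time: it waits until $i=\Pi$ and exits, and it names the parity if stopped earlier. So the class is LTL-solvable.

Let $\Psi$, $d$, $\mu$ and $u$ be as in Lemma 3(b). After $u$, the policy $\mu$ must wait at the first $\Pi-1$ ticks, and it must not wait forever. With fewer than $\Pi$ memory states it would be in the same state before two of the first $\Pi$ ticks, and would then wait forever. This gives item 3.

Suppose that $d+1\le\Pi-1$. Then $\mu$ generates $v=u\,(tick,wait)^{d+1}(stop,a)$ for some action $a$. This action fails after $d+1$ ticks or after $d+2$ ticks. By Lemma 3(b) and F3, every infinite extension of $v$ by $fail$ observations satisfies $\Psi$. These extensions are goal-free trajectories of $P^o$, so $\mu$ does not solve $P^o/\Psi$. Hence $d\ge\Pi-1$. ∎

### 3.3 One Counter

A *one-counter class* is given by a deterministic finite control with one non-negative integer variable, unit increments and decrements, and zero tests. Its problems differ only in the initial value of the variable. The observation depends on the control state and the zero test, and need not reveal either.

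**Theorem 6 (Undecidability).** *LTL-solvability is undecidable for one-counter classes, even for those solved by a policy with two memory states.*

*Proof.* Take a two-counter machine that starts with both counters at zero. For $j\in\{0,1\}$, the problem $R_j$ stores the current instruction and keeps counter $j$ in $X$, which is zero after the countdown. The observation is constant until the problem fails or reaches the goal.

Each action executes one instruction and claims the result of its zero test, if it has one. The problem follows the claim, but fails on a false claim about counter $j$. Halting reaches the goal.

A policy that solves both problems makes only true claims, so the machine halts. If the machine halts, the truthful policy solves both in bounded time. Apply Lemma 3. ∎

## 4 LTL-Solvability as a Finite Game

We now show that Theorem 4 is tight. For a regular class, a Büchi automaton for $B$ can be built in polynomial time. Fix one, with a set $Q$ of $n$ states.

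For $k\ge1$ we use $Q\times Q$ matrices over $\{-\infty,0,\dots,k\}$. The sum of two entries is their maximum, and their product is their ordinary sum capped at $k$. The *weight* of a path is the product of its entries.

Let $A^\#$ be the entrywise maximum of the matrices that occur infinitely often among $A,A^2,\dots$. Then
$$AA^\#=A^\#A=A^\#A^\#=A^\#,\qquad A^i\le A^\#\ \text{ for all large } i.$$

**Definition 7 (Scripts).** *Scripts* are generated by $t::=\sigma\mid tt\mid t^\#$, where $\sigma\in\Sigma$. Their *deviations* are the following scripts:
$$\begin{aligned}
Dev(\omega,a)&=\{(\omega,a'):a'\ne a\},\\
Dev(st)&=Dev(s)\cup s\,Dev(t),\\
Dev(s^\#)&=\{s^id: i\ge0,\ d\in Dev(s)\}.
\end{aligned}$$
The *outcomes* of $t$ are $t$ itself and its deviations.

The *loop* $s^\#$ stands for repeating $s$ so often that a formula loses count. The agent may follow a script to its end, or leave it by playing another action.

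For a letter $\sigma$, let $M_k(\sigma)(p,q)=-\infty$ if there is no $\sigma$-transition from $p$ to $q$. Otherwise let it be $1$ if $q$ is accepting and $0$ if not. Extend $M_k$ to scripts using product and $\#$. The *profile* of $t$ is $[t]=M_1(t)$, which equals $M_k(t)$ capped at $1$.

In each round of the *script game*, the environment proposes a script and the agent answers with one of its outcomes. Let $o_1,o_2,\dots$ be the answers. A *thread* is a sequence $q_0q_1\cdots$ with $q_0$ initial and $[o_i](q_{i-1},q_i)\ge0$ for all $i$. Step $i$ is *marked* if this entry is $1$. The agent wins if no thread has infinitely many marked steps.

**Theorem 8 (Characterization).** *A regular class is LTL-solvable iff the agent wins its script game.*

**Example (continued).** The environment proposes $(more,Dec)^\#$. Any deviation fails. If the agent follows, there are threads for both parities, so its action at $zero$ fails on one of them. In either case the environment wins by proposing $fail$ letters forever. ∎

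*Proof of Theorem 8, left to right.* By Lemma 2, some strategy $\pi$ avoids a superset of $B$ defined by a formula $\Psi$. Take $N$ and $\equiv$ from F2. Let $w(t)$ be the word obtained from $t$ by reading each $s^\#$ as $s^N$. Let $\Lambda(t)$ be the language obtained by reading it as $s^Ns^*$. Every word of $\Lambda(t)$ is equivalent to $w(t)$.

The agent maintains a single play of $\pi$. When $t$ is proposed, it presents the observations of $w(t)$ to $\pi$, and stops as soon as $\pi$ departs from the actions of $w(t)$. The word produced is $w(o)$ for some outcome $o$ of $t$, and the agent answers $o$.

A thread with infinitely many marked steps would give words $v_i\in\Lambda(o_i)$ with $v_1v_2\cdots\in B$. By F2, the play $w(o_1)w(o_2)\cdots$ would satisfy $\Psi$, a contradiction. ∎

The converse takes the next three subsections.

### 4.1 Bounding the Accepting Visits

Let $x_0$ be the row vector with $0$ at the initial states and $-\infty$ elsewhere.

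**Lemma 9.** *Suppose the agent wins the script game. Then there are $k$ and a downward closed set $W\ni x_0$ of vectors with entries below $k$, such that for every $x\in W$, every script has an outcome $o$ with $xM_k(o)\in W$.*

*Proof.* Only the profiles of the outcomes matter, so the game is finite and has an $\omega$-regular winning condition. The agent thus has a winning strategy $\nu$ with a finite number $c$ of memory states [Büchi and Landweber, 1969].

Under $\nu$, no finite thread has more than $b=cn$ marked steps. Otherwise two marked steps would end in the same state with the same memory, and the environment could repeat the rounds between them forever.

Put $k=b(b+1)+1$, $\ell=(k+1)n$ and $M=M_k$. All products below are capped at $k$, including products of profiles.

*Two matrix facts.* For every matrix $A$,
$$A^i\le\max_{i'<\ell}A^{i'}\ \text{ for all } i,\qquad A^\ell\,\min(1,A^\#)\,A^\ell=A^\#. \tag{1}$$
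For the first fact, there are only $\ell$ pairs of a state and a weight. So every path can be shortened to length below $\ell$ with the same ends and weight.

In the second, $\le$ is immediate. For $\ge$, an entry $A^\#(p,q)\ge0$ is the weight of a path of length at least $n$, which visits a state $r$ that lies on a cycle. Shorten the parts before and after $r$, and then extend each along the cycle to length exactly $\ell$. Their weights do not decrease. Their inner ends lie on one cycle, so the entry of $A^\#$ between those ends is non-negative.

*Cutting scripts into pieces.* Define the list of *pieces* of a script as follows.

- A letter is its own only piece.
- The pieces of $st$ are those of $s$ followed by those of $t$.
- The pieces of $s^\#$ are $\ell$ copies of the list for $s$, then the single piece $s^\#$, then $\ell$ further copies.

By induction and (1), the product of the matrices of the pieces of $t$ is $M(t)$, and so is the product of their profiles.

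To *feed* $t$ is to propose its pieces in order, stopping after the first deviation. A *history* is the sequence of answers of $\nu$ when finitely many scripts are fed in turn. Let $W$ be the set of vectors $x\le x_0M(h)$, where $h$ ranges over histories.

*The closure property.* It suffices to show the following. If feeding $t$ produces answers $o_1,\dots,o_r$, then $M(o)\le M(o_1\cdots o_r)$ for some outcome $o$ of $t$. If no deviation occurs, take $o=t$. Otherwise we find $o\in Dev(t)$ by induction on $t$.

Letters and concatenations are immediate. Let $t=s^\#$ and $A=M(s)$. A deviation in the first $\ell$ copies or in the middle piece gives a product of at least $A^iM(d)$, for some $i$ and some $d\in Dev(s)$. A later deviation gives at least $A^\#M(d)$, which is at least $A^iM(d)$ for large $i$. In both cases take $o=s^id$.

*The bound.* Call $t$ *light at $x$* if multiplying $x$ by the profiles of any initial segment of its pieces, including the empty segment, gives entries at most $b$. Lightness is preserved by decreasing $x$ and by taking maxima. So, by (1), with $A=M(s)$:

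$(*)$ If $s$ is light at $xA^i$ for all $i<\ell$, then it is light at $xA^i$ for all $i$.

We claim that if $t$ is light at $x$, then $xM(o)\le b+1$ for every outcome $o$ of $t$. This is clear for letters. For $st$, apply induction to $s$ at $x$ and to $t$ at $xM(s)$. For $s^\#$, the script $s$ is light at every $xA^i$ by $(*)$. Induction then covers the deviations, and $xA^\#\le b$.

Now consider a piece $s^\#$ proposed in a history. It comes just after $\ell$ copies of the pieces of $s$, all of which were followed. Let $x$ be $x_0$ times the profiles of the answers before these copies. Such products count marked steps, so $s$ is light at $xA^i$ for $i<\ell$, and hence for all $i$. By the claim, $xA^\ell M(o)\le b+1$ for every outcome $o$ of $s^\#$.

The vector $xA^\ell$ is non-negative at every state that a thread can have reached. So this round adds weight at most $b+1$ to any thread, with weight measured by $M$. Rounds that propose a letter add at most $1$, and unmarked steps add nothing. Since a thread has at most $b$ marked steps, $x_0M(h)\le b(b+1)<k$. ∎

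### 4.2 Forced Actions

When the agent has no choice, its knowledge must be tracked without counting. The next lemma provides an upper estimate that can be updated letter by letter. Maps act on the right and are ordered pointwise, and $e(f)$ is the idempotent power of $f$.

**Lemma 10.** *Let $\mathcal M$ be a monoid of monotone maps on a finite poset $U$. Suppose each $f\in\mathcal M$ has some $f^\#\in\mathcal M$ with $f^\#f=f^\#$ and $e(f)\le f^\#$. Let the letters of a finite alphabet $\Gamma$ act as elements of $\mathcal M$. Then there is a map $\lambda:\Gamma^*\to\mathcal M$, determined by the state of a finite counter-free automaton, such that*
$$id\le\lambda(\varepsilon),\qquad \lambda(w)\gamma\le\lambda(w\gamma)\quad\text{for all } w\in\Gamma^*,\ \gamma\in\Gamma.$$

*Proof.* We use induction on $|U|$ and, within it, on $|\Gamma|$.

Suppose every letter is a bijection, so that $\gamma^\#\ge id$. Choose $z$ maximal among the elements of $\mathcal M$ that are at least $id$. Then $z\gamma^\#=z$ by maximality, and so $z\gamma=z\gamma^\#\gamma=z$. The constant map $\lambda=z$ works.

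Otherwise some letter $c$ has an image $U'\ne U$. Let $\alpha$ be the map given by induction for $\Gamma\setminus\{c\}$. Let $\mathcal M'$ consist of the identity on $U'$ and the restrictions to $U'$ of the maps $fc$ with $f\in\mathcal M$. This monoid satisfies the hypothesis, because $(fc)^\#=(fc)^\#fc$. Let $\beta$ be the map given by induction for $U'$, with $\mathcal M'$ itself as the alphabet.

Write $w=u_0cu_1c\cdots cu_r$, with no $c$ in any $u_i$, and let $g_i$ be the restriction of $\alpha(u_i)c$ to $U'$. Put $\lambda(w)=\alpha(u_0)$ if $r=0$, and otherwise
$$\lambda(w)=\alpha(u_0)c\ \beta(g_1,\dots,g_{r-1})\ \alpha(u_r).$$
This belongs to $\mathcal M$, since $\alpha(u_0)c$ maps into $U'$. For $\gamma\ne c$, the required inequality follows from that for $\alpha$. For $c$, it follows from the inequalities for $\beta$ and from $id\le\alpha(\varepsilon)$.

The automaton stores $\alpha(u_0)c$ once it is known, the state for $\alpha$, which is reset at each $c$, and the state for $\beta$. Suppose $v^p$ fixes one of its states. If $v$ contains no $c$, only the $\alpha$-component moves, so $v$ fixes the state. If $v$ contains $c$, the first component is already set, and the $\alpha$-component after $v$ depends only on $v$. Each copy of $v$ then sends the same word to the automaton for $\beta$, so again $v$ fixes the state. ∎

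A *guide* is a finite deterministic partial automaton over $\Sigma$ with the following properties.

- **G1.** For each state $q$ and observation $\omega$, the set $O(q,\omega)$ of actions that have a transition is non-empty. A step is *free* if this set has at least two elements.
- **G2.** The transitions that are not free form a counter-free automaton.
- **G3.** No infinite word read from the initial state belongs to $B$.

**Lemma 11.** *If the agent wins the script game, there is a guide.*

*Proof.* Take $W$ and $M=M_k$ from Lemma 9. Call $t$ *forced at* $x\in W$ if $xM(d)\notin W$ for all $d\in Dev(t)$. In that case $xM(t)\in W$. Also, $t$ is then forced at every larger member of $W$, because $W$ is downward closed.

Let $U$ be $W$ with a new least element $\bot$. Put $xf_t=xM(t)$ if $t$ is forced at $x$, and $xf_t=\bot$ otherwise. These maps are monotone, and $f_{st}=f_sf_t$.

Let $A=M(t)$. The loop $t^\#$ is forced at $x$ iff $t$ is forced at every $xA^i$, that is, iff $x\,e(f_t)\ne\bot$. In that case $xA^\#\ge xA^i$ for all large $i$, so $t$ is also forced at $xA^\#$. It follows that $e(f_t)\le f_{t^\#}$ and $f_{t^\#}f_t=f_{t^\#}$. Lemma 10 thus applies to the monoid of the maps $f_t$ and the identity, with alphabet $\Sigma$.

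A state of the guide is a pair $(x,r)$, where $x\in W$ and $r$ is a state of the automaton for $\lambda$, such that the *estimate* $y=x\lambda(r)$ is not $\bot$. The initial state is $(x_0,r_0)$, where $r_0$ is initial. A letter $\sigma$ has a transition iff $yM(\sigma)\in W$, so G1 holds by Lemma 9. The transition leads to $(x,r\sigma)$ if $\sigma$ is forced at $y$. Otherwise it is free and leads to $(yM(\sigma),r_0)$.

In both cases the new estimate is at least $yM(\sigma)$. So it is not $\bot$, and after a word $w$ the estimate is a member of $W$ that is at least $x_0M(w)$. Hence every run of the Büchi automaton on $w$ takes fewer than $k$ steps into accepting states, which gives G3. Transitions that are not free keep $x$ and move $r$, which gives G2. ∎

### 4.3 Free Actions

The guide need not be counter-free. We let the agent use its free steps to announce its state. The difficulty is that a reader who does not know the state cannot tell which steps were free.

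Number the states of the guide $1,\dots,g$. Delete transitions so that each free step has exactly two options. Under a fixed order on $Act$, these options represent the bits $0$ and $1$. Put
$$H=(4g+1)(2g+2)+3g,\qquad K=3(H+g),\qquad D=6(H+g)+1.$$

We define a finite *controller* that follows the guide and divides time into *blocks*. At the start of each block it launches $g$ *copies* of the guide, one in each state, in place of the previous copies. The copies read the letters played. A copy dies when it has no transition, or when it has made more than $K$ free steps. The controller also has a buffer, initially empty, that holds a suffix of some word $1^i0$ with $i\le g$.

In guide state $q$, on observation $\omega$, the controller acts as follows.

1. If the step is not free, it plays the only option.
2. Otherwise, if a live copy in state $r$ has $O(q,\omega)\not\subseteq O(r,\omega)$, it plays an option that kills the first such copy. This is a *kill step*.
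3. Otherwise it makes a *code step*. It fills the buffer with $1^q0$ if the buffer is empty, removes the first bit, and plays that bit.

A block ends after its $H$-th code step. It has at most $g$ kill steps, and so at most $H+g$ free steps.

**Lemma 12 (Synchronization).** *Let $\rho$ and $\rho'$ be runs of the controller on the same finite word, from arbitrary controller states. If $\rho$ has at least $D$ free steps, both runs end in the same guide state.*

*Proof.* Call a block *inner* if it is neither the first nor the last of its run. Let $I$ be an inner block of $\rho$. One of the copies launched at the start of $I$ follows the guide states of $\rho'$, so rule 2 gives:

$(\dagger)$ If $\rho'$ has at most $K$ free steps in $I$, then each code step of $\rho$ in $I$ is free for $\rho'$, with the same two options.

The same holds with the runs exchanged. Suppose $I$ contained two inner blocks of $\rho'$. The run $\rho$ has at most $H+g\le K$ free steps in each of them. So $(\dagger)$, applied to those blocks, would give $\rho$ at least $2H>H+g$ free steps in $I$, which is impossible. Hence $I$ meets at most three blocks of $\rho'$. The hypothesis of $(\dagger)$ therefore holds for every inner block of either run.

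The run $\rho$ has five consecutive inner blocks. Let $I$ be the middle one. By $(\dagger)$, $\rho'$ has at least $2H$ free steps on each side of $I$, so the blocks of $\rho'$ that meet $I$ are inner.

Within $I$, the run $\rho$ has at most $g$ kill steps and $\rho'$ has at most $3g$. Removing these steps leaves at most $4g+1$ intervals, with at least $H-3g$ code steps of $\rho$ in total. One interval thus has at least $2g+2$ of them. By $(\dagger)$, the two runs have the same code steps in this interval and play the same bits.

One of the first $g+1$ bits is $0$, after which both buffers are empty. At the next code step they are filled with $1^q0$ and $1^{q'}0$, where $q$ and $q'$ are the current guide states. The next $g+1$ bits agree, so $q=q'$. The guide is deterministic, so the states agree from then on. ∎

*Proof of Theorem 8, right to left.* Extend the controller with a count of its free steps, and stop it if the count exceeds $D$. This automaton is counter-free. Indeed, a cycle has no free step, so the buffer and the number of code steps stay fixed and no block ends. No live copy makes a free step on a cycle either. By G2, if $v^p$ labels a cycle, then $v$ fixes the guide state and every copy.

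For each guide state $q$, let $E_q$ be the set of finite words $w$ such that one of the following holds:

- the run on $w$ from the initial controller state has at most $D$ free steps and ends in guide state $q$;
- some run on a suffix of $w$, from any controller state, has exactly $D$ free steps and ends in guide state $q$.

By F1, $E_q$ is star-free. A prefix of a play of the controller belongs to $E_q$ for its actual guide state $q$. By Lemma 12, it belongs to no other $E_{q'}$.

Call an infinite word *good* if each prefix belongs to exactly one $E_q$, and the states so named follow the transitions of the guide on that word, from its initial state. This property is first-order definable, and hence LTL-definable. All plays of the controller are good, and by G3 no good word is in $B$. So the words that are not good form an LTL-definable superset of $B$ that the controller avoids. Lemma 2 completes the proof. ∎

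**Corollary 13 (Completeness with Duplicate Actions).** *Suppose that each action of a regular class has a duplicate with the same applicability and effects. If any constraint is sufficient, then some LTL constraint is.*

*Proof.* As in Lemma 2, some strategy avoids $B$. When a script with first letter $(\omega,a)$ is proposed, the agent answers with the deviation $(\omega,a')$. Here $a'$ is the action of the strategy, or its duplicate if that action is $a$. Up to duplicates, the answers form a play of the strategy, so the agent wins. ∎

### 4.4 Solving the Game

The environment may have doubly exponentially many different moves. We avoid listing them.

**Lemma 14.** *Given a set $Z$ of profiles, one can decide in time $2^{O(n^4)}\,|\Sigma|^{O(1)}$ whether some script has the profiles of all its outcomes in $Z$.*

*Proof.* We first bound the nesting of loops. If $[s]^\#$ equals the idempotent power $e([s])=[s]^i$, replace $s^\#$ by the concatenation $s^i$. In any surrounding script, this keeps the profile and can only shrink the set of profiles of deviations. Working from the inside out, we may assume that $[s]^\#\ne e([s])$ for every loop.

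Profiles embed multiplicatively in the Boolean matrices over $Q\times\{0,1\}$. The image of $A$ has a $1$ at $((p,i),(q,i'))$ iff $A(p,q)\ge0$ and $i'\le\max(i,A(p,q))$. In this Boolean monoid, write $A\le_JA'$ if $A=SA'T$ for some $S,T$.

The idempotent $[s]^\#$ absorbs $e([s])$ on both sides and differs from it. In a finite monoid this implies $[s]^\#<_Je([s])$. If $s^\#$ is nested in $t^\#$, then
$$e([t])\le_J[s]^\#<_Je([s]).$$
A strict $J$-chain of idempotent $r\times r$ Boolean matrices has at most $(r^2+r+2)/2$ elements [Jecker, 2021, Theorem 2]. So nesting depth $\delta_0=2n^2+n+1$ suffices.

For a set $Y$ of profiles, let $V(Y,\delta)$ be the set of profiles of scripts $t$ of nesting depth at most $\delta$ such that $Y[d]\subseteq Z$ for all $d\in Dev(t)$. A script is a sequence of letters and loops. So $V(Y,\delta)$ consists of the matrices reachable from the identity by a non-empty path in the graph with these edges:

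- $A\to A[\sigma]$, if $YA[d]\subseteq Z$ for all $d\in Dev(\sigma)$;
- $A\to AE^\#$, if $\delta>0$ and $E\in V(YA\{E^i:i\ge0\},\,\delta-1)$.

The answer is yes iff $V(\{id\},\delta_0)$ meets $Z$. There are $3^{n^2}$ matrices. So each call makes at most $9^{n^2}$ recursive calls, and the recursion has depth $O(n^2)$. ∎

**Theorem 15.** *LTL-solvability of regular classes is EXPTIME-complete, whether the given Büchi automaton is deterministic or not.*

*Proof.* Hardness is Theorem 4. For membership we solve the script game.

A Büchi automaton with $2n$ states accepts the sequences of profiles that the environment wins. It has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [Piterman, 2007].

The states from which the environment wins are given by $O(n)$ nested fixpoints of its one-round predecessor operator [Emerson and Jutla, 1991]. Direct iteration evaluates this operator $2^{O(n^2\log n)}$ times. To decide whether a state is a predecessor of a set, apply Lemma 14 with $Z$ the set of profiles that lead from the state into that set. The total time is $2^{O(n^4)}|\Sigma|^{O(1)}$. ∎

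## 5 Discussion

The completeness theorem of Bonet et al. [2017] does not extend to LTL, even when the problems differ only in a hidden parameter that decreases. That is the kind of one-dimensional setting [Hu and De Giacomo, 2011] for which they suggest trajectory constraints. For regular classes, Theorem 8 identifies every failure and Theorem 15 gives the exact complexity of detecting one. Duplicating the actions removes the failures.

Other work on planning under LTL assumptions [Aminof et al., 2018] and on qualitative numerical problems [Bonet and Geffner, 2020] takes the constraint as given. Rabinovich and Thomas [2007] show that first-order games have first-order winning strategies. Newman and Plummer [2026] show that positional $\omega$-regular objectives are LTL-definable. These results do not decide whether an arbitrary regular objective contains a winnable LTL objective.

The closest earlier work concerns first-order separation. Its decidability follows from Henckell [1988]. Place and Zeitoun [2016] give an algorithm that is exponential in the size of a recognizing semigroup, and extend it to infinite words. Separation of languages of finite words corresponds to an agent that takes a single decision at the end. It is PSPACE-hard for deterministic automata, since aperiodicity is [Cho and Huynh, 1991]. Theorem 15 allows interaction of unbounded length, is exponential in the automaton, and has a matching lower bound.

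Several ingredients come from elsewhere:

- The operation $\#$ is Henckell's. Lemma 10 is an ordered, letter-by-letter form of his theorem, proved with the induction of Wilke [1999]. Related forms appear in van Gool and Steinberg [2019] and Colcombet et al. [2022].
- Bounding accepting visits is the idea of Safraless and bounded synthesis [Kupferman and Vardi, 2005; Schewe and Finkbeiner, 2007].
- Bounding nested loops through $J$-chains follows work on limitedness [Kirsten, 2005].
- Using one automaton per tape cell goes back to Kozen [1977], and cycles of prime length are a standard device [Chrobak, 1986].

Two questions remain open. We have no upper bound that matches the depth in Theorem 5. Also, Section 4.3 needs constraints that can mention actions, so our characterization does not cover constraints on observations alone.
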